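# Multilevel Ensemble Filters for Nonlinear Models: Polynomial Cost in a Dimension-Free Neighbourhood of the Kalman–Bucy Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the cost of nonlinear filtering in continuous time and high dimension $d$. The signal is contractive and the coefficients are Lipschitz. No locality, log-concavity or further smoothness is assumed. For each degree $k$ we construct a multilevel estimator that, as $d\to\infty$, is as accurate as every polynomial of degree $k$ in the observations. It needs at most $d^{10}$ model evaluations for large $d$, uniformly in time, with an exponent that does not depend on $k$. We then prove that polynomials approximate the exact filter, at a dimension-free rate, near the Kalman–Bucy model. As a result, a mean square error (MSE) of $\epsilon^2$ costs $\mathcal O_\epsilon(d^{10})$ whenever the nonlinear part of the model has Lipschitz constant at most $\mathsf c/\log^2(1/\epsilon)$. This condition involves neither the dimension nor the time. In contrast, every algorithm needs $d^{\mathsf c\log d}$ evaluations if the nonlinearity is a large constant. The same holds for arbitrarily small nonlinearity if the linear part is only detectable.

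## 1 Introduction

A filter estimates the present state of a hidden Markov process from the noisy record observed so far. We work with a $d_x$-dimensional signal and $d_y$-dimensional observations,

$$dY_t=h(X_t)\,dt+dV_t,\tag{1.1}$$
$$dX_t=f(X_t)\,dt+R^{1/2}dW_t,\tag{1.2}$$

where $Y_0=0$, and $X_0\sim\mathcal N(\mathcal M_0,\mathcal P_0)$ and the Brownian motions $V,W$ are independent. The goal is to compute $\eta_t(\varphi)=\mathbb E[\varphi(X_t)\mid\mathscr F_t]$, where $\mathscr F_t$ is generated by the observations up to time $t$.

For linear $f$ and $h$ the solution is the Kalman–Bucy filter. Its ensemble approximations are well understood; see [10] and, for discrete time, [9]. Chada, Jasra and Yu [7] combined the ensemble Kalman–Bucy filter with multilevel Monte Carlo [12]. They showed that an idealized version attains an MSE of $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$, and they ran experiments up to dimension $10^5$. One of their motivations is the hope that unweighted ensembles avoid the curse of dimensionality [21], which affects particle filters [1].

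Much less is known for nonlinear models. Local particle filters have dimension-free error under spatial locality and weak interactions [18]. Polynomial-time posterior sampling has been proved under local curvature conditions [17]. Kurisaki [14] expands the filter around a linear model. The closest result that we know is that of Calvello, Monmarché, Stuart and Vaes [5]. They bound the error of the ensemble Kalman filter for small bounded perturbations of an affine model, with constants that are not uniform in the dimension or the horizon.

We ask how far from the Kalman–Bucy model the exact filter remains computable at polynomial cost, and whether that distance must shrink as $d$ grows. A perturbation with Lipschitz constant $\lambda$ can have size $\lambda\sqrt d$. Hence the linear and nonlinear models can be asymptotically singular for every fixed $\lambda>0$, and a change of measure does not answer the question.

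### 1.1 Contributions

- For every contractive Lipschitz model, however nonlinear, we match all polynomial filters of any fixed degree $k$ at cost $\mathcal O(d^{10})$, uniformly in time. Such filters have at least of order $d^k$ coefficients, which our method never computes.
- We show that polynomial filters of degree $k$ have MSE at most $e^{-\mathsf c\sqrt k}$ when the nonlinearity is at most $\mathsf c/k$. So at each fixed accuracy, a stable Kalman–Bucy model has a dimension-free neighbourhood in which filtering has polynomial cost.
- We prove superpolynomial lower bounds for all algorithms. They show that smallness of the nonlinearity cannot be dropped, and that stability cannot be weakened to detectability.

### 1.2 Outline

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples, including those behind the lower bounds. Section 5 concludes. The proofs are in the appendix.

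## 2 Model and Method

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The symbol $\|\cdot\|$ is the operator norm for linear maps and the $\mathbb L_2$-norm for random variables.

### 2.1 Nonlinear Models

Let $d\ge\max\{d_x,d_y,3\}$ be an integer and let $K\ge1$. Our assumptions are as follows.

**(A1)** The maps $f,h,\varphi$ are $K$-Lipschitz and $|\varphi|\le1$. Also $\|R^{1/2}\|,\|\mathcal P_0^{1/2}\|\le K$ and $|f(0)|,|h(0)|,|\mathcal M_0|\le K\sqrt d$.

**(A2)** $\langle f(x)-f(x'),x-x'\rangle\le-K^{-1}|x-x'|^2$ for all $x,x'$.

The model has *nonlinearity at most $\lambda$ relative to matrices $(A,C)$* if $\|A\|,\|C\|\le K$ and
$$\mathrm{Lip}(h-C)+\|C\|\,\mathrm{Lip}(f-A)\le\lambda .$$

**(A3)** The nonlinearity is at most $\lambda$ relative to some $(A,C)$ with $\langle Ax,x\rangle\le-K^{-1}|x|^2$ for all $x$.

The *cost* of an algorithm is its number of evaluations of $f$, $h$ and $\varphi$. Up to a constant this is the unit used in [7]. Our algorithm needs $\mathcal O(d^2)$ further operations per evaluation. It uses no derivatives and does not need to know $A$ or $C$.

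### 2.2 Polynomial Filters

Fix $t\in\mathbb N$. An estimator $\hat\eta$ is a function of the observations and of independent randomness. Its risk is $\mathcal R(\hat\eta)=\mathbb E[(\hat\eta-\varphi(X_t))^2]$. Writing $\mathcal R_*=\mathcal R(\eta_t(\varphi))$, its MSE is
$$\mathbb E[(\hat\eta-\eta_t(\varphi))^2]=\mathcal R(\hat\eta)-\mathcal R_* .\tag{2.1}$$

Let $\mathcal R_k$ be the infimum of the risk over polynomials of degree at most $k$ in finitely many $Y_s$, with $s\in[0,t]$ dyadic. Thus $\mathcal R_1$ is the risk of the best linear filter. Polynomial filters are classical [6], and $\mathcal R_k$ is the low-degree benchmark of [19]. For rank-one matrix estimation, approximate message passing is known to match every constant degree [16].

### 2.3 Discretization

Put $r=\lceil\log^2d\rceil$ and $t_0=\max\{0,t-r^2-r\}$. Let $\Delta$ be the largest number $2^{-l}$ not exceeding $1/(dr^3)$. The *window* is $[t-r^2,t]$ if $t_0>0$ and $[0,t]$ otherwise. The algorithm reads only the vector $\mathbf y$ of normalized increments $\Delta^{-1/2}(Y_{(i+1)\Delta}-Y_{i\Delta})$ in the window.

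The *reference model* is the Euler scheme $\hat X$ with step $\Delta$, started at time $t_0$ from $\mathcal N(\mathcal M_0,\mathcal P_0)$. Its observations satisfy $d\hat Y_s=h(\hat X_{\tau(s)})ds+dV_s$, where $\tau(s)=\Delta\lfloor s/\Delta\rfloor$. Collect its standard Gaussian inputs, including the observation noise, in a vector $G$. By adding unused coordinates we take $G\in\mathbb R^n$, with
$$n=3d(r^2+r)/\Delta=d^{2+o(1)} .$$
Write $\mathbf Y(G)$ for the simulated version of $\mathbf y$, and $\Phi(G)=\varphi(\hat X_t)$. One evaluation of $(\mathbf Y,\Phi)$ costs $d^{1+o(1)}$. By Lemma C.1, $\mathbf Y$ is $\kappa$-Lipschitz for a constant $\kappa=\kappa(K)\ge1$.

### 2.4 Perturbed Observations

Like the ensemble Kalman–Bucy filter, our method adds artificial noise to the data, but it adds much more. Set $\theta=(\log n)^{-3}$ and
$$U=\theta\,\mathbf Y(G)+\zeta,\tag{2.2}$$
with $\zeta$ an independent standard Gaussian vector. The following routine, $\mathrm{Draw}(U)$, samples approximately from the law of $G$ given $U$. It anneals the preconditioned Crank–Nicolson kernel [8]. Each $\xi$ denotes a fresh standard Gaussian vector.

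1. Set $U_j=n^{-1/2}U+\xi_j-n^{-1}\sum_{i=1}^n\xi_i$ for $j=1,\dots,n$, and sample $g\sim\mathcal N(0,I_n)$. Define $\Lambda_j(g)=\exp\{-\frac12\sum_{i\le j}|U_i-n^{-1/2}\theta\mathbf Y(g)|^2\}$.
2. For $j=1,\dots,n$, repeat the following $M=\lceil n^{3.2}\rceil$ times. Propose $g'=(1-1/n)^{1/2}g+n^{-1/2}\xi$, and accept it with probability $\frac12\min\{1,\Lambda_j(g')/\Lambda_j(g)\}$.
3. Return $g$.

An ensemble member is a chain started from the data:
$$\mathbf y_0=\mathbf y,\qquad G_i=\mathrm{Draw}(\theta\mathbf y_{i-1}+\xi),\qquad\mathbf y_i=\mathbf Y(G_i).\tag{2.3}$$
With exact draws this is a two-step Gibbs sampler of proximal type [15].

### 2.5 Multilevel Estimator

For conjugate models, such Gibbs samplers have polynomial eigenfunctions [11]. We show that this is approximately true here, and that one step damps degree $j$ by a factor of order $\theta^{2j}$. The estimator undoes this damping, so its levels are polynomial degrees rather than time steps.

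Fix $k\in\mathbb N$. For $0\le j,l\le k$ let
$$b_j=j!(\kappa\theta)^{2j},\quad\mu=\lceil\log^2(1/\theta)\rceil,\quad m_j=\mu^{k+1-j},\quad\Psi_l(x)=1-\prod_{j=0}^l(1-x/b_j)^{m_j}.$$
In the telescoping sum $\Psi_k=\Psi_0+\sum_{l=1}^k(\Psi_l-\Psi_{l-1})$, level $l$ recovers the degree-$l$ part of the filter (Lemma D.3).

Expand $\Psi_k(x)=\sum_{i\ge1}c_ix^i$. Run $N=\lceil(\sum_i|c_i|)^2\log n\rceil$ copies $(G_i^p)_{i\ge1}$ of (2.3), independently given $\mathbf y$. Our estimator $\eta_t^{ML}(\varphi)$ is
$$\frac1N\sum_{p=1}^N\sum_{i\ge1}c_i\,\Phi(G_i^p),\quad\text{clipped to }[-1,1].\tag{2.4}$$

## 3 Main Result

The first theorem places no restriction on the size of the nonlinearity.

**Theorem 3.1.** *For any $K\ge1$, $k\in\mathbb N$ and $\epsilon>0$ there exists a $d_0<+\infty$ such that for any $d\ge d_0$, any model satisfying (A1)–(A2) and any $t\in\mathbb N$, the estimator (2.4) has cost at most $d^{10}$ and*
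$$\mathcal R(\eta^{ML}_t(\varphi))\le\mathcal R_k+\epsilon^2 .$$

The second compares the benchmark with the exact filter. For $k=1$, related comparisons follow from Bayesian Cramér–Rao bounds [3]. See [2] for the role of dimension in polynomial approximation under non-Gaussian laws.

**Theorem 3.2.** *For any $K\ge1$ there exists a $\mathsf c>0$ such that for any $d$, any $(t,k)\in\mathbb N^2$ and any model satisfying (A1)–(A3) with $\lambda k\le\mathsf c$,*
$$\mathcal R_k-\mathcal R_*\le e^{-\mathsf c\sqrt k}.$$

Take $k$ of order $\log^2(1/\epsilon)$ and use (2.1). Since $d$ is only an upper bound on the dimensions, we may run the algorithm with $\max\{d,d_0\}$ in its place. This gives the following.

**Corollary 3.3.** *For any $K\ge1$ there exists a $\mathsf c>0$, and for any $\epsilon\in(0,1/2)$ a $\mathsf C=\mathsf C(K,\epsilon)<+\infty$, with the following property. If (A1)–(A3) hold with $\lambda\le\mathsf c/\log^2(1/\epsilon)$, then for any $d$ and $t\in\mathbb N$,*
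$$\mathbb E\big[(\eta_t^{ML}(\varphi)-\eta_t(\varphi))^2\big]\le\epsilon^2\quad\text{at cost at most }\mathsf Cd^{10}.$$

The lower bounds apply to all randomized algorithms that see the whole observation path and evaluate $f,h,\varphi$ adaptively. Their other computations are free.

**Theorem 3.4.** *Let $K=10^6$. There exists a $\mathsf c>0$ such that in each of the following classes, for all sufficiently large $d$, every algorithm of cost at most $d^{\mathsf c\log d}$ has MSE greater than $1/400$ on some model.*

*(i) The models satisfying (A1)–(A2), with $t=1$.*

*(ii) For any fixed $\lambda\in(0,1)$ and a suitable $t=t(\lambda)$, the models satisfying (A1) with nonlinearity at most $\lambda$ relative to $(A,C)$, where $A=\mathrm{diag}(2I,-I)$ and $C$ observes each unstable coordinate.*

The models in (i) satisfy (A3) with $\lambda=K$ and $C=0$. So at accuracy $\epsilon=1/20$, the transition from polynomial to superpolynomial cost occurs between two absolute constants. In (ii) the pair $(A,C)$ is detectable, yet no neighbourhood of it has polynomial cost.

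**Remark 3.5.** For fixed small $\lambda$ we reach an MSE of order $\exp(-\mathsf c/\sqrt\lambda)$. We do not prove that it can be driven to zero at polynomial cost. The constant $d_0$ is very large and the exponent $10$ is not optimized. These are complexity results, and we do not propose (2.4) as a practical method.

## 4 Examples

The examples here are analytical; no numerical experiments are reported.

### 4.1 Tractable Models

Let $f(x)=Ax+\lambda\tanh(Dx)$, with $\tanh$ applied coordinatewise, and let $h(x)=Cx$. The matrices may be dense. If $A$ is stable as in (A3) and $A,C,D$ have bounded operator norms, Corollary 3.3 applies for small $\lambda$, however few coordinates are observed. Taking $C=0$ in (A3) gives a second family: any contractive Lipschitz drift, observed by a sensor with a small Lipschitz constant.

### 4.2 A Hard Sensor

Let $B$ be a large odd integer and $b=B^7$. Let $p$ be an odd integer in $[\log B,\log B+2]$. The signal consists of i.i.d. blocks indexed by $(i,a)\in\{1,\dots,B\}\times\{1,\dots,b\}$. Each block has a Lipschitz readout $z_{ia}\in[-1,1]$, and possibly a linear sensor. We require the following condition.

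**(R)** Along the signal, the readout equals $\sigma\alpha_s$, where $\alpha_s\ge0$. The sign $\sigma$ is uniform, and independent of the joint path of $\alpha$ and the linearly observed coordinates. Moreover $\alpha_*=\inf_{s\in[t-1,t]}\alpha_s$ satisfies $\mathbb P(\alpha_*<1)\le3/400$ and $\mathbb P(\alpha_*<u)\le\mathsf Cu$ for $u\in(0,1)$, with $\mathsf C$ independent of $B$.

Let $\Gamma_a\in(\mathbb R^B)^{\otimes p}$, $a\le b$, have independent standard Gaussian entries. For $s\in\{\pm1\}^B$ put $F_a(s)=\langle\Gamma_a,(s/\sqrt B)^{\otimes p}\rangle$. We take $\varphi=z_{11}$ and the nonlinear sensors
$$h^{(1)}_{iaa'}=400\,b^{-1/2}z_{ia}z_{ia'},\qquad h^{(2)}_a=B^{-1}\min_i|z_{ia}|\;F_a(\operatorname{sign}z_{\cdot a}).\tag{4.1}$$
The first sensor nearly reveals each row of signs, up to a flip of that row. The second contains enough information to determine most flips, but extracting it takes many evaluations.

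### 4.3 Two Signals

Both signals have $R=0$ and a standard Gaussian initial state.

For Theorem 3.4(i), a block is a scalar with $dX=-X\,ds$. Its readout is $400X$ clipped to $[-1,1]$.

For (ii), put $\nu=\lambda/2000$. A block is $(Q_j,S_j)_{j\le J}$, where
$$dQ_j=(2Q_j+3\nu|S_j|)\,ds,\qquad dS_j=-S_j\,ds,\tag{4.2}$$
and each $Q_j$ is observed linearly. Let $j^*$ maximize $Q_j+\nu|S_j|$, and let $\gamma$ be the gap between the two largest of these values. The readout is
$$z=\operatorname{sign}(S_{j^*})\min\{1,\nu\gamma,\nu|S_{j^*}|\}.$$
The instability widens the gap, which lets a very flat function select an exceptionally large hidden coordinate.

## 5 Conclusion

At any fixed accuracy, polynomial-cost filtering extends from stable linear models to a Lipschitz neighbourhood whose radius is independent of dimension and time. Outside that neighbourhood, contractive models can still be filtered as accurately as by any polynomial of fixed degree, although the exact filter can be out of reach. The main open question is whether the floor in Remark 3.5 can be removed. It would also be useful to reduce the exponent and to treat state-dependent diffusion coefficients.

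## Appendix A Introduction

Appendix B proves a Gaussian inequality that is used twice. Appendix C treats the diffusion and proves Theorem 3.2. Appendices D and E prove Theorems 3.1 and 3.4. The constants $\mathsf C,\mathsf c>0$ may change from line to line and never depend on $d$. In Appendices C and D they do not depend on $t$, and $o(1)$ refers to $d\to\infty$ with $K,k$ fixed, uniformly in everything else.

We use the following standard facts; see [4] for the Gaussian ones. Here $Z$ is a standard Gaussian vector.

**(F1)** $\mathrm{Var}\,F(Z)\le\mathbb E|\nabla F(Z)|^2$. If $F$ is $L$-Lipschitz, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2L^2/2}$. Both statements also hold on Wiener space with the Cameron–Martin norm.

**(F2)** By Hermite expansion, $\mathbb EF(Z)^2=\sum_i|\mathbb E\nabla^iF(Z)|^2/i!$. The part of $F$ of Hermite degree greater than $k$ has squared norm at most $\|\nabla F\|^2/(k+1)$. If $p$ is a polynomial of degree at most $k$ and $x,\delta$ are deterministic, then for $i\le k$,
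$$\|\nabla^ip(x+Z)\|^2\le\frac{k!}{(k-i)!}\|p(x+Z)\|^2 .\tag{A.1}$$
Hence, by Taylor's formula,
$$\|p(x+\delta+Z)-p(x+Z)\|\le(e^{\sqrt k|\delta|}-1)\,\|p(x+Z)\|.\tag{A.2}$$

**(F3)** If $P,Q$ are orthogonal projections of the same finite rank, then $\|P-Q\|=\|(I-Q)P\|$. This number is the sine of the largest principal angle between their ranges.

**(F4)** Given a random vector $Y$ and a smooth $F$, with the relevant moments finite, there is a polynomial $q$ of degree at most $k$ such that $\mathbb E\nabla^i(F-q)(Y)=0$ for all $i\le k$. One solves for its coefficients from the top degree down.

We write $\mathscr P_k(Y)$ for the space of polynomials of degree at most $k$ in $Y$.

## Appendix B Results for Perturbed Gaussian Vectors

A polynomial can change greatly when its Gaussian argument is perturbed. The space of all polynomials of a given degree, however, moves very little.

**Lemma B.1.** *Let $G$ be a standard Gaussian vector, let $OO^\top=I$, and let $H$ be $\lambda$-Lipschitz with $\lambda k\le1/100$, $k\in\mathbb N$. Suppose that $Y=OG+H(G)$ has a density. Then the orthogonal projections onto $\mathscr P_k(Y)$ and $\mathscr P_k(OG)$ differ in norm by at most $4\lambda k$.*

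*Proof.* Let $\Pi=\mathbb E[\,\cdot\mid OG]$ and let $Q_j$ project onto $\mathscr P_j(OG)$. We show by induction on $j\le k$ that every $u=p(Y)\in\mathscr P_j(Y)$ satisfies
$$\|(\Pi-Q_j)u\|\le2\lambda j\|Q_ju\|,\qquad\|(I-\Pi)u\|\le3\lambda\sqrt j\,\|Q_ju\|.\tag{B.1}$$

The case $j=0$ is trivial. For $j\ge1$ put $p'=(\nabla p)(Y)$ and $a=\|Q_{j-1}p'\|$. The induction hypothesis, applied to each coordinate of $p'$, gives
$$\|(\Pi-Q_{j-1})p'\|\le2\lambda(j-1)a,\qquad\|p'\|\le2a.$$
The gradient of $u$ in $G$ is $(O+\nabla H)^\top p'$. Therefore
$$\|O\nabla u-p'\|\le2\lambda a,\qquad\|(I-O^\top O)\nabla u\|\le2\lambda a.$$

The operator $O\nabla$ is the gradient in the variable $OG$. It commutes with $\Pi$ and lowers the Hermite degree by one. Consequently
$$\sqrt j\,\|Q_ju\|\ge\|Q_{j-1}O\nabla u\|\ge(1-2\lambda)a,$$
$$\sqrt{j+1}\,\|(\Pi-Q_j)u\|\le\|(\Pi-Q_{j-1})O\nabla u\|\le2\lambda ja .$$
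Since $\sqrt{j/(j+1)}\le1-1/(4j)\le1-2\lambda$, the first inequality in (B.1) follows. The second follows from (F1), applied conditionally on $OG$, which gives $\|(I-\Pi)u\|\le2\lambda a$.

Thus $\|(I-Q_k)u\|\le4\lambda k\|u\|$ on $\mathscr P_k(Y)$. The two polynomial spaces have the same finite dimension, so (F3) concludes the proof. ∎

For the rest of this appendix, $\omega$ and $Z$ are independent, finite-dimensional, standard Gaussian vectors, and
$$Y=S(\omega)+Z,\qquad S(\omega)=L\omega+H(\omega),\qquad\|L\|\le\kappa,\quad\mathrm{Lip}(H)\le\lambda.$$
Let $T_s$ be the Ornstein–Uhlenbeck semigroup acting on $Z$ alone:
$$T_sF(\omega,z)=\mathbb E\,F\big(\omega,e^{-s}z+\sqrt{1-e^{-2s}}\,Z'\big).$$
It is a self-adjoint contraction. We consider variables $u=u(\omega,Y)$, where $u(\omega,y)$ is measurable, of polynomial growth, and smooth in $\omega$ with bounded $\omega$-derivatives. We write $Du$ for its gradient in $\omega$ *with $y$ held fixed*.

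**Proposition B.2.** *There exists a $\mathsf c=\mathsf c(\kappa)>0$ such that, if $k\in\mathbb N$, $\lambda k\le1/100$ and $u\perp\mathscr P_k(Y)$, then*
$$\|T_1u\|\le3\|Du\|+e^{-\mathsf c\sqrt k}\|u\|.$$

*Proof.* Fix $0<s\le s_0=1/(4\sqrt k)$ and put $v=T_su$, regarded as a function of $(\omega,z)$. Let $Y^\pm=L\omega+e^{\pm s}Z$, and let $Q^\pm$ project onto $\mathscr P_k(Y^\pm)$.

*Step 1: $\|Q^-v\|\le\frac12\|v\|$.* If $p$ has degree at most $k$, then
$$T_s[p(S+e^sZ)]=\mathbb E_{Z'}\,p\big(Y+\sqrt{e^{2s}-1}\,Z'\big)\in\mathscr P_k(Y).$$
Hence $v\perp\mathscr P_k(S+e^sZ)$. Multiply $S+e^sZ$ by the contraction $(LL^\top+e^{2s}I)^{-1/2}$ and apply Lemma B.1. This gives $\|Q^+v\|\le0.04\|v\|$.

Next use a singular value decomposition of $L$, with singular values $\sigma_i\ge0$. The normalized coordinates of $Y^+$ and $Y^-$ then form independent Gaussian pairs, with correlations
$$\rho_i=\frac{\sigma_i^2+1}{\sqrt{(\sigma_i^2+1)^2+4\sigma_i^2\sinh^2s}}\ge\frac1{\cosh s}\ge e^{-s^2/2}.$$
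The two orthonormal Hermite bases are biorthogonal. For a multi-index $\beta$ of degree at most $k$, the matching inner product is $\prod_i\rho_i^{\beta_i}\ge e^{-ks^2/2}$. By (F3), $\|Q^+-Q^-\|\le s\sqrt k\le1/4$. This proves Step 1.

*Step 2: a differential inequality.* The chain rule gives
$$\nabla_\omega v=T_sDu+e^s(L+\nabla H)^\top\nabla_zv.\tag{B.2}$$
Let $\Pi^-=\mathbb E[\,\cdot\mid Y^-]$. The directions that preserve $Y^-$ are $(x,-e^sLx)$. So (F1), applied conditionally on $Y^-$, and (B.2) give
$$\|(I-\Pi^-)v\|\le\|\nabla_\omega v-e^sL^\top\nabla_zv\|\le\|Du\|+e^s\lambda\|\nabla_zv\|.$$
By (F2) and (B.2),
$$\|(\Pi^--Q^-)v\|^2\le\frac{\|\nabla_\omega v\|^2+\|\nabla_zv\|^2}{k+1}\le2\|Du\|^2+\frac{\mathsf C}k\|\nabla_zv\|^2 .$$
Combine these bounds with Step 1 and $\lambda^2\le1/k$. For $E(s)=\|T_su\|^2$, which satisfies $E'(s)=-2\|\nabla_zv\|^2$, we obtain
$$E(s)\le6\|Du\|^2-\frac{\mathsf C}kE'(s),\qquad0<s\le s_0 .$$
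Integration gives $E(s_0)\le6\|Du\|^2+e^{-ks_0/\mathsf C}\|u\|^2$. Finally, $E(1)\le E(s_0)$. ∎

## Appendix C Results for the Diffusion and its Discretization

Let $\omega$ denote the signal noise: $W$ together with the standard Gaussian vector that generates $X_0$. The normalized increments of $Y$ over any dyadic grid have the form $S(\omega)+Z$, where $Z$ is standard Gaussian and independent of $\omega$. The same holds in the reference model. We take $d$ large enough that $\Delta\le K^{-3}$ whenever that model is used.

**Lemma C.1.** *Assume (A1)–(A2). There exist $\kappa\ge1$ and $\mathsf C,\mathsf c$, depending only on $K$, such that the following hold.*

*(i) In both models, $S$ and $S+Z$ are $\kappa$-Lipschitz functions of the noise. Under (A3), the true model has $S=L\omega+H$ with $\|L\|\le\kappa$ and $\mathrm{Lip}(H)\le\kappa\lambda$.*

*(ii) $\mathbb E|X_s|^2+\mathbb E|\hat X_s|^2\le\mathsf Cd$ and $\mathbb E|\mathbf Y(G)|^2\le\kappa^2n$.*

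*(iii) If $X$ and $\hat X$ use the same $W$ after an integer time $s$, then for $u\ge s$,*
$$\mathbb E\big[|X_u-\hat X_{\tau(u)}|^2\,\big|\,X_s,\hat X_s\big]\le\mathsf C\big(e^{-\mathsf c(u-s)}|X_s-\hat X_s|^2+\Delta(d+|\hat X_s|^2)\big).$$

*Proof.* Shift $\omega$ by a Cameron–Martin vector $g=(g_0,\dot g)$. The resulting change $\delta$ in the signal satisfies $|\delta_0|\le K|g_0|$ and
$$\tfrac d{ds}|\delta_s|\le-K^{-1}|\delta_s|+K|\dot g_s|.$$
By Young's convolution inequality, the $L^2(ds)$-norm of $\delta$ is at most $\mathsf C|g|$. Taking normalized integrals over grid intervals is a contraction on $L^2(ds)$, so $S$ is $\mathsf C$-Lipschitz. The Euler scheme is treated in the same way, because $x\mapsto x+\Delta f(x)$ has squared Lipschitz constant at most $1-\Delta/K$. These contractions also give (ii).

Under (A3), let $\delta^A$ be the corresponding change for the drift $Ax$. Let $Lg$ be the vector of normalized integrals of $C\delta^A$. The difference $\delta-\delta^A$ starts at zero and solves a linear equation with matrix $A$, whose forcing is at most $\mathrm{Lip}(f-A)|\delta|$. Hence $h(X+\delta)-h(X)-C\delta^A$ has $L^2(ds)$-norm at most $\mathsf C\lambda|g|$. This completes (i).

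For (iii), the continuous interpolation of $\hat X$ satisfies
$$\tfrac d{du}|X_u-\hat X_u|^2\le-K^{-1}|X_u-\hat X_u|^2+K^3|\hat X_u-\hat X_{\tau(u)}|^2 .$$
The last square has conditional mean at most $\mathsf C\Delta(d+|\hat X_s|^2)$. Gronwall's lemma concludes the proof. ∎

The next lemma shows that polynomial filters lose almost nothing by forgetting the distant past. It does not use stability of the exact filter. From now on $Q_j$ denotes the projection onto $\mathscr P_j(\mathbf Y(G))$.

**Lemma C.2.** *Assume (A1)–(A2).*

*(i) For any $[-1,1]$-valued estimator based on $\mathbf y$, the risks in the true and reference models differ by $o(1)$.*

*(ii) $\|\Phi-Q_k\Phi\|^2\le\mathcal R_k+o(1)$.*

*Proof.* (i) Use the same $W$ after $t_0$, and the same initial state if $t_0=0$. Given both signals, the two data vectors are Gaussian with identity covariance and means $S,\hat S$. Their total variation distance is at most $|S-\hat S|$. By Lemma C.1, both $\mathbb E|S-\hat S|^2$ and $\mathbb E|\varphi(X_t)-\Phi|^2$ are at most $\mathsf Cdr^2(e^{-\mathsf cr}+\Delta)=o(1)$.

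(ii) Let $p$ be a polynomial of degree at most $k$ in the true normalized increments over a dyadic grid of $[0,t]$ that refines the $\Delta$-grid. We may assume $\mathcal R(p)\le1$, so that $\|p\|\le2$. Suppose first that $t_0>0$.

*Cutting the record.* By (A.1), $\|\nabla p\|^2\le4k$. Split the window into $r$ intervals of length $r$. For one of them, $I=[s,s+r]$, the gradient in the increments over $I$ satisfies $\|\nabla_Ip\|^2\le4k/r$.

Let $\mathscr G$ be generated by $X_0$ and by $W,V$ up to time $s$. Let $Y^+$ be the vector of increments after $s+r$, with gradient $\nabla_+$. By (F4), there is a polynomial $q(Y^+)$ of degree at most $k$, with $\mathscr G$-measurable coefficients, such that $\mathbb E[\nabla_+^j(p-q)\mid\mathscr G]=0$ for $j\le k$. Applying (F1) conditionally on $\mathscr G$, and then (A.1), gives
$$\|\nabla_+^j(p-q)\|\le\kappa\big(\|\nabla_+^{j+1}(p-q)\|+k^{j/2}\|\nabla_Ip\|\big).$$
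The derivative of order $k+1$ vanishes. Hence $\|p-q\|\le\mathsf Cr^{-1/2}$.

Set $q=0$ outside $\mathcal A=\{|X_s|\le d\}\in\mathscr G$. Since $\mathbb P(\mathcal A^c)\le\mathsf C/d$, we still have
$$\|\varphi(X_t)-q(Y^+)\|^2\le\mathcal R(p)+o(1).$$

*Changing the model.* Now let the reference model use the same noises as the true model after time $s$, and independent noises before $s$. Its increments after $s+r$, on the same fine grid, are $Y^++\delta$, where $\delta$ depends only on the two signals. On $\mathcal A$, Lemma C.1 gives
$$\mathbb E[|\delta|^2\mid\mathscr G]\le\mathsf Cr^2(d^2e^{-\mathsf cr}+d\Delta)=o(1).$$
Given $\mathscr G$, the variable $|\delta|$ is $2\kappa$-Lipschitz in the remaining noise. By (F1), it follows that $\mathbb E[(e^{\sqrt k|\delta|}-1)^4\mid\mathscr G]=o(1)$ on $\mathcal A$.

Let $\varrho^2$ be the conditional mean of $q(Y^+)^2$ given $\mathscr G$ and all the signal noise. By (A.2), $\log\varrho$ is $\kappa\sqrt k$-Lipschitz in $W$ after time $s$, unless $q=0$. So (F1) gives $\mathbb E[\varrho^4\mid\mathscr G]\le\mathsf C\,\mathbb E[\varrho^2\mid\mathscr G]^2$. Then (A.2) and the conditional Cauchy–Schwarz inequality yield
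$$\|q(Y^++\delta)-q(Y^+)\|^2\le\mathbb E\big[(e^{\sqrt k|\delta|}-1)^2\varrho^2\big]=o(1).$$
Also $\|\Phi-\varphi(X_t)\|=o(1)$, because $t\ge s+r$. Therefore
$$\|\Phi-q(Y^++\delta)\|^2\le\mathcal R(p)+o(1).$$
The coefficients of $q$ are independent of the reference model, so some deterministic choice of them satisfies the same bound. If $t_0=0$, the same argument applies with $q=p$, with $\mathscr G$ trivial, and with common noise throughout.

*Coarsening the grid.* In the reference model, the observation drift is constant on $\Delta$-intervals. So the fine increments are a linear function of $\mathbf Y(G)$ plus a Gaussian vector independent of $G$. Averaging over that vector gives an element of $\mathscr P_k(\mathbf Y(G))$ with no larger risk. All the errors are uniform in $p$, which proves (ii). ∎

### C.1 Proof of Theorem 3.2

Fix a dyadic grid of $[0,t]$ and let $Y=S(\omega)+Z$ be its normalized increments. Put $\phi=\varphi(X_t)$, which is a function of $\omega$ alone. By Lemma C.1(i), we may assume $k\,\mathrm{Lip}(H)\le1/100$.

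Suppose first that $\omega$ is finite-dimensional. Let $u$ be $\mathbb E[\phi\mid Y]$ minus the projection of $\phi$ onto $\mathscr P_k(Y)$. Then $Du=0$, $u\perp\mathscr P_k(Y)$ and $T_1\phi=\phi$. By Proposition B.2,
$$\|u\|^2=\langle\phi,u\rangle=\langle\phi,T_1u\rangle\le e^{-\mathsf c\sqrt k}\|u\|.$$
So the degree-$k$ risk exceeds the optimal risk given $Y$ by at most $e^{-2\mathsf c\sqrt k}$.

In general, replace $S$ and $\phi$ by their conditional expectations given finitely many Gaussian coordinates of $\omega$. The bounds on $L$ and $H$ are preserved, and the approximations converge in every $\mathbb L_q$, $q<\infty$. The optimal risks converge, by the total variation argument of Lemma C.2(i). The degree-$k$ risks converge, because they depend on finitely many moments and the limiting Gram matrix is nonsingular. Finally, refine the grid and use martingale convergence. ∎

## Appendix D Results for the Multilevel Estimator

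We now work in the reference model, under (A1)–(A2). A quantity is *negligible* if it is $\mathcal O(n^{-q})$ for every $q$. The first lemma follows the general plan of analyzing annealing through weak Poincaré inequalities [13]. Proposition B.2 supplies the inequality.

**Lemma D.1.** *If $U$ has the law (2.2), then the expected total variation distance between the conditional laws of $\mathrm{Draw}(U)$ and of $G$, given $U$, is at most $\mathsf Cn^{-0.1}$.*

*Proof.* Put $v=n^{-1/2}\theta\mathbf Y(G)$. Then $U_j=v+\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors, independent of $G$. Let $\pi_j$ be the law of $G$ given $U_{1:j}$. Then $\pi_0$ is the prior, and $\pi_n$ is the law of $G$ given $U$.

Fix $j$, and let $P$ be the Markov kernel of stage $j$. It is $\pi_j$-reversible and lazy, so it acts on $\mathbb L_2(G,U_{1:j})$ with $0\le P\le I$. Let $\Pi=\mathbb E[\,\cdot\mid U_{1:j}]$. Proposition B.2 applies with $\omega=G$, $Z=\zeta_{1:j}$, $L=0$, $\lambda=\kappa\theta$ and degree $\lfloor1/(100\kappa\theta)\rfloor$. Its exponential term is at most $\exp(-\mathsf c\log^{3/2}n)$, which is negligible.

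*The weight.* We have $\pi_{j-1}\propto F^0\pi_j$, where $F^0=\exp(-v\cdot\zeta_j-|v|^2/2)$. Let $F$ be $F^0$ clipped to $[1/e,e]$.

By Lemma C.1(ii) and (F1), $|v|\le2\kappa\theta$ except with negligible probability. Hence $\mathbb P(|\log F^0|>1)$ is negligible. Under the measure weighted by $F^0$, the variable $\log F^0$ has the original law of $-\log F^0$. So $\mathbb E|F-F^0|$ is negligible too.

Next put
$$F^\sharp=\mathbf 1_{\{|v|\le1\}}\exp(-e\,v\cdot\zeta_j-e^2|v|^2/2).$$
Then $\|F^\sharp\|\le\mathsf C$ and $T_1F^\sharp=\mathbf 1_{\{|v|\le1\}}F^0$. The latter has a bounded fourth moment and equals $F$ except with negligible probability. Thus $\|F-T_1F^\sharp\|$ is negligible.

*The Dirichlet form.* Let $|u|\le e$ and $\Pi u=0$. Write $\mathcal E(u)=\langle u,(I-P)u\rangle$. Let $G'$ be the proposal from $G$, and put
$$\mathcal E_0=\mathbb E\big[(u(G',U_{1:j})-u(G,U_{1:j}))^2\big].$$
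The log-likelihood ratio of the proposal is $\zeta_{1:j}\cdot\delta-|\delta|^2/2$. Here $\delta$ is independent of $\zeta_{1:j}$ and $|\delta|\le\kappa\theta|G'-G|$. Except with negligible probability, $|G'-G|\le3$ and the likelihood ratio exceeds $1/e$. Hence $\mathcal E_0\le4e\,\mathcal E(u)+\text{negligible}$.

Let $\tilde u$ be the average of $u$ over the proposal, with the data fixed. Then $\|\tilde u-u\|^2\le\mathcal E_0$. Differentiating the Gaussian proposal density and using Bessel's inequality gives $\|D\tilde u\|^2\le n\mathcal E_0$. The variable $\tilde u-\Pi\tilde u$ is within $\sqrt{\mathcal E_0}$ of $u$, and Proposition B.2 applies to it. Pairing with $F^\sharp$ gives
$$|\langle F,u\rangle|\le\mathsf C\sqrt{n\,\mathcal E(u)}+\text{negligible}.\tag{D.1}$$

*Relaxation.* Put $u_i=P^iF-\Pi F$. Then $\|u_M\|^2=\langle F,u_{2M}\rangle$ and
$$\mathcal E(u_{2M})=\langle u_M,P^{2M}(I-P)u_M\rangle\le\|u_M\|^2/M.$$
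So (D.1) gives $\|u_M\|\le\mathsf C\sqrt{n/M}$. Since $F\ge1/e$,
$$\mathbb E\|\pi_{j-1}P^M-\pi_j\|_{\mathrm{TV}}\le e\,\mathbb E|F-F^0|+e\|u_M\|\le\mathsf Cn^{-1.1}.$$
Markov kernels contract total variation, so summing over the $n$ stages concludes the proof. ∎

Define the operator $\mathsf Mu=\mathbb E[\mathbb E[u\mid U]\mid G]$ on $\mathbb L_2(G)$. It is the transition operator of (2.3) with exact draws. It is self-adjoint, with $0\le\mathsf M\le I$ and $\langle u,\mathsf Mu\rangle=\|\mathbb E[u\mid U]\|^2$. Write $\mathscr P_j=\mathscr P_j(\mathbf Y(G))$ and $a_j=(\theta^2/2)^j$, and extend the definition of $b_j$ to $j=k+1$.

**Lemma D.2.** *For large $d$ and any $l\le k$, the spectrum of $\mathsf M$ lies in $[0,b_{l+1}]\cup\bigcup_{j\le l}[a_j,b_j]$. The spectral projection $E_l$ of $\mathsf M$ on $[a_l,1]$ satisfies $\|E_l-Q_l\|\le\mathsf C\theta$.*

*Proof.* We first show that
$$\langle u,\mathsf Mu\rangle\ge a_j\|u\|^2\ \text{ if }u\in\mathscr P_j,\qquad\langle u,\mathsf Mu\rangle\le b_{j+1}\|u\|^2\ \text{ if }u\perp\mathscr P_j.\tag{D.2}$$

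Let $u=p(\mathbf Y)\in\mathscr P_j$. Gaussian smoothing is invertible on polynomials, so there is a polynomial $\tilde p$ with $\mathbb E\,\tilde p(\theta y+\zeta)=p(y)$ for all $y$. Apply (F2) in $\zeta$, and (A.1) in the observation noise contained in $\mathbf Y$. This gives
$$\|\tilde p(U)\|^2=\sum_i\frac{\theta^{-2i}}{i!}\|\nabla^ip(\mathbf Y)\|^2\le(1+\theta^{-2})^j\|u\|^2 .$$
Since $\|u\|^2=\langle u,\tilde p(U)\rangle\le\|\mathbb E[u\mid U]\|\,\|\tilde p(U)\|$, the first inequality follows.

For the second, take a bounded $g$ with $\|g(U)\|\le1$, and put $\bar g(y)=\mathbb E\,g(\theta y+\zeta)$. By Hermite expansion in $\zeta$,
$$\|\nabla^{j+1}\bar g(\mathbf Y)\|^2\le(j+1)!\,\theta^{2j+2}.$$
Choose $q$ of degree at most $j$ by (F4), and apply (F1) $j+1$ times. This gives $\|(\bar g-q)(\mathbf Y)\|^2\le b_{j+1}$. If $u\perp\mathscr P_j$, then $\langle u,g(U)\rangle=\langle u,(\bar g-q)(\mathbf Y)\rangle$. Taking the supremum over $g$ completes the proof of (D.2).

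For large $d$ we have $b_{j+1}<a_j$ for all $j\le k$. By (D.2), the spectral subspace of $(b_{j+1},1]$ has dimension at most $\dim\mathscr P_j$, and that of $[a_j,1]$ has dimension at least $\dim\mathscr P_j$. So the two subspaces coincide, and there is no spectrum in $(b_{j+1},a_j)$.

Finally, if $u\perp\mathscr P_l$, then $a_l\|E_lu\|^2\le b_{l+1}\|u\|^2$. Since $E_l$ and $Q_l$ have equal rank, (F3) gives $\|E_l-Q_l\|^2\le b_{l+1}/a_l\le\mathsf C\theta^2$. ∎

**Lemma D.3.** *For any $l\le k$, $\|\Psi_l(\mathsf M)-Q_l\|=o(1)$. Moreover, $\deg\Psi_k$ and $\sum_i|c_i|$ are at most $n^{o(1)}$.*

*Proof.* On $[0,b_{l+1}]$,
$$0\le\Psi_l(x)\le\sum_{j\le l}m_jb_{l+1}/b_j\le\mathsf C\mu^{k+1}\theta^2=o(1).$$

Now let $x\in[a_j,b_j]$ with $j\le l$, and consider the factors $1-x/b_i$. Those with $i<j$ lie in $[0,1]$. The one with $i=j$ lies in $[0,1-\mathsf c]$, because $a_j/b_j$ does not depend on $\theta$. Those with $i>j$ have modulus at most $\theta^{-2k}$. Since $\sum_{i>j}m_i\le2m_j/\mu$,
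$$|1-\Psi_l(x)|\le\exp\big\{-m_j\big(\mathsf c-4k\log(1/\theta)/\mu\big)\big\}=o(1).$$
The first claim now follows from Lemma D.2.

For the second, $\deg\Psi_k\le2\mu^{k+1}$ and
$$\sum_i|c_i|\le\prod_j(1+1/b_j)^{m_j}\le\exp\{\mathsf C(\log\log n)^{2k+3}\}.\qquad∎$$

### D.1 Proof of Theorem 3.1

By Lemma D.3, the algorithm calls Draw $n^{o(1)}$ times. Its cost is therefore at most
$$n^{o(1)}\cdot nM\cdot d^{1+o(1)}=d^{9.4+o(1)}.$$

By Lemma C.2(i), it suffices to bound the risk in the reference model, where $\mathbf y=\mathbf Y(G)$. Consider first the ideal algorithm, which uses exact draws. Given $G$, its chains are independent, with transition operator $\mathsf M$. So the average in (2.4) has conditional mean $\Psi_k(\mathsf M)\Phi$ and conditional variance at most $1/\log n$. By Lemma D.3, it is within $o(1)$ of $Q_k\Phi$ in $\mathbb L_2$. Clipping does not increase the risk. Hence, by Lemma C.2(ii), the ideal algorithm has risk at most $\mathcal R_k+o(1)$.

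The ideal chains are stationary, so the input to each of their draws has the law (2.2). Couple the actual and ideal algorithms maximally at each call, until they first disagree. By Lemma D.1, they disagree with probability at most $n^{-0.1+o(1)}$. Both outputs lie in $[-1,1]$, so their risks differ by $o(1)$. ∎

## Appendix E Results for the Lower Bounds

We use the model of Section 4.2 and assume (R). Expectations include the random tensors $\Gamma$, and $o(1)$ refers to $B\to\infty$. Write $\sigma_{ia}$ for the signs in (R), and $\odot$ for the coordinatewise product.

**Lemma E.1.** *The exact filter satisfies $\mathbb E[\eta_t(\varphi)\sigma_{11}]\ge0.08-o(1)$.*

*Proof.* We estimate the signs from $Y_t-Y_{t-1}$ and $\Gamma$.

*The rows.* Fix a row, with sign vector $\sigma\in\{\pm1\}^b$. The first sensor yields the matrix
$$\mathcal Y=400\,b^{-1/2}(\sigma\sigma^\top+E)+\Xi ,$$
where $\Xi$ has independent standard Gaussian entries, so that $\mathbb E\|\Xi\|\le2\sqrt b$. We have $|E_{aa'}|\le1$, and $E_{aa'}=0$ if both blocks have $\alpha_*=1$.

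Let $\hat\sigma$ maximize $v^\top\mathcal Yv$ over $v\in\{\pm1\}^b$ with $v_1=1$. Comparing it with $\pm\sigma$ gives
$$b^2-(\hat\sigma\cdot\sigma)^2\le2\sum_{a,a'}|E_{aa'}|+\tfrac2{400}b^{3/2}\|\Xi\|.$$
Thus $\mathbb E[1-(\hat\sigma\cdot\sigma/b)^2]\le16/400$.

Do this in each row $i$, and let $s_i^*$ be the sign of $\hat\sigma_{i\cdot}\cdot\sigma_{i\cdot}$. By symmetry between the columns, $\mathbb P(s_i^*\hat\sigma_{ia}\ne\sigma_{ia})\le0.02$. The rows are independent. So by Hoeffding's inequality, with probability $1-o(1)$ no column has more than $B/10$ such errors. On this event, for every $a$ and every $s\in\{\pm1\}^B$, the overlap
$$\rho_a(s)=B^{-1}\sum_is_i\hat\sigma_{ia}\sigma_{ia}$$
is within $0.2$ of $s\cdot s^*/B$.

*The flips.* The second sensor yields $\mathcal Y_a=B^{-1}w_aF_a(\sigma_{\cdot a})+\Xi_a$, where $w_a=\int_{t-1}^t\min_i|z_{ia}|\,ds$. The $w_a$ are i.i.d. in $[0,1]$, and (R) gives $\mathbb Ew_a\ge\mathsf c/B$. Hence $\sum_aw_a\ge\mathsf cb/B$ with probability $1-o(1)$.

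Let $\hat s$ maximize
$$\mathcal T(s)=\sum_a\mathcal Y_aF_a(s\odot\hat\sigma_{\cdot a}).$$
Condition on the signal and on the data of the first sensor. The summands are then independent products of two Gaussian variables with variances at most $2$, and $\mathcal T(s)$ has mean $B^{-1}\sum_aw_a\rho_a(s)^p$. By Bernstein's inequality, all $2^B$ values $\mathcal T(s)$ are within $B\sqrt b=B^{4.5}$ of their means, except with probability $2^{B+1}e^{-\mathsf cB^2}$.

If $s\cdot s^*\le B/2$, then, as $p$ is odd, the mean of $\mathcal T(s^*)-\mathcal T(s)$ is at least
$$\mathsf cbB^{-2}(0.8^p-0.7^p)\ge\mathsf cB^{4.75}.$$
So with probability $1-o(1)$ we have $\hat s\cdot s^*>B/2$, and then $\rho_1(\hat s)\ge0.3$.

*Conclusion.* Let $\chi=\mathbb E[\sigma_{11}\mid\mathscr F_t,\Gamma]$. By the last bound and symmetry between the rows, $\mathbb E|\chi|\ge0.3-o(1)$. Therefore $\mathbb E[\chi\sigma_{11}]=\mathbb E\chi^2\ge0.09-o(1)$. By (R), $\mathbb E|\eta_t(\varphi)-\chi|\le3/400$, which concludes the proof. ∎

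The next proof compares adaptive Gaussian queries under a planted law and a null law, in the spirit of [20].

**Lemma E.2.** *Any $[-1,1]$-valued estimator $\hat\eta$ of cost at most $q=\lfloor B^{p/4}\rfloor$ satisfies $\mathbb E[\hat\eta\,\sigma_{11}]=o(1)$, uniformly over such estimators.*

*Proof.* Put $s_i=\sigma_{i1}$ and $c_{ia}=s_i\sigma_{ia}$. Reveal to the algorithm the array $c$, all the paths $\alpha$ and all the linearly observed coordinates. The vector $s$ is uniform and independent of these. Reveal also
$$\xi_a=\langle\Gamma_a,\phi_a\rangle,\qquad\phi_a=\big((s\odot c_{\cdot a})/\sqrt B\big)^{\otimes p}.$$
From this information the algorithm can simulate $Y$. Each evaluation of $h$ can be answered by one linear measurement of each $\Gamma_a$.

Let $\mathbb Q$ be the law obtained when the $\xi_a$ are replaced by independent standard Gaussian variables. Under $\mathbb Q$, the vector $s$ is independent of $\Gamma$ and the algorithm's transcript jointly. In particular, $\mathbb E_{\mathbb Q}[\hat\eta s_1]=0$.

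Let $P_a$ project onto the span of the tensors at which $\Gamma_a$ has been measured. Put $r_a=|P_a\phi_a|^2$ and $\beta_a=\langle\Gamma_a,P_a\phi_a\rangle$. For any fixed adaptive strategy, given $s$ and the answers, the variables $\langle\Gamma_a,\phi_a\rangle$ are independent with laws $\mathcal N(\beta_a,1-r_a)$. So by Bayes' formula, on $\{\max_ar_a<1\}$, the true joint law of $s$ and the transcript has $\mathbb Q$-density
$$\prod_a(1-r_a)^{-1/2}\exp\Big\{\frac{\xi_a^2}2-\frac{(\xi_a-\beta_a)^2}{2(1-r_a)}\Big\}.\tag{E.1}$$

Let $s'$ be an independent copy of $s$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\|\mathbb E_s[\phi_a\phi_a^\top]\|\le\big(\mathbb E[(s\cdot s'/B)^{2p}]\big)^{1/2}\le(2p/B)^{p/2}.$$
Also $\operatorname{tr}P_a\le q$. Under $\mathbb Q$, the successively orthonormalized measurements are independent standard Gaussian variables, so $\mathbb E_{\mathbb Q}|P_a\Gamma_a|^2\le q$. Hence
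$$\mathbb E_{\mathbb Q}[r_a+\beta_a^2]\le2q(2p/B)^{p/2},$$
which decays faster than every power of $B$. As $b=B^7$, the density (E.1) tends to one in $\mathbb Q$-probability. The two laws are therefore within $o(1)$ in total variation. ∎

### E.1 Proof of Theorem 3.4

*The sensor.* As a function of $z$, the sensor $h^{(1)}$ is $800$-Lipschitz. With probability $1-o(1)$ we have $|F_a(s)|\le B$ for all $a$ and $s$. On this event $h^{(2)}$ is $1$-Lipschitz, because it is so on each orthant and each coordinate vanishes wherever its sign pattern changes. So the sensor (4.1) has Lipschitz constant at most $801\,\mathrm{Lip}(z)$.

We may clip any estimator to $[-1,1]$. Under (R), Lemmata E.1 and E.2 give $\mathbb E|\hat\eta-\eta_t(\varphi)|\ge0.08-o(1)$ for every estimator of cost at most $B^{p/4}$. So its MSE exceeds $1/400$ for some $\Gamma$ in the above event.

For a fixed block size and large $B$, both dimensions are at most $2B^{15}$. Given $d$, take the largest odd $B$ with $2B^{15}\le d$. Then $B^{p/4}\ge d^{\mathsf c\log d}$ for an absolute $\mathsf c>0$. It remains to check the two signals of Section 4.3.

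*(i)* Here $\mathrm{Lip}(z)=400$ and $\alpha_*=\min\{1,400|X_0|/e\}$. So (R) holds, and (A1)–(A2) hold with $K=10^6$.

*(ii)* The readout is continuous and piecewise $2\nu$-Lipschitz. Hence the nonlinearity is at most $801\cdot2\nu+3\nu\le\lambda$, and (A1) holds. By (4.2),
$$Q_j(s)+\nu|S_j(s)|=e^{2s}\zeta_j,\qquad\zeta_j=Q_j(0)+\nu|S_j(0)|.$$
So $j^*$ is constant in time and $\gamma(s)=e^{2s}\gamma(0)$. The sign of $S_{j^*}$ is uniform and independent of the paths of all the $Q_j$ and $|S_j|$.

Put $\ell=\sqrt{\log J}$. As $J\to\infty$, each of the following holds with probability tending to one.

- The two largest $\zeta_j$ lie in $[\ell,3\ell]$, by Gaussian tail bounds.
- $|S_{j^*}(0)|\ge\nu\ell/4$. Indeed, given all the $\zeta_j$, this variable has the law $\mathcal N\big(\nu\zeta_{j^*}/(1+\nu^2),\,1/(1+\nu^2)\big)$ conditioned to be positive.
- $\gamma(0)\ge\ell^{-5/4}$. Indeed, on $[0,\infty)$ the density of $\zeta_j$ is within a factor $2$ of the $\mathcal N(0,1+\nu^2)$ density. So its hazard rate is $\mathcal O(\ell)$ on $[0,3\ell+1]$. Given the second largest value, the largest has the law of $\zeta_1$ conditioned to exceed it.

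Take $t=\lceil\frac34\log\ell\rceil$. On these events, throughout $[t-1,t]$,
$$\nu\gamma\ge\mathsf c\nu\ell^{1/4},\qquad\nu|S_{j^*}|\ge\mathsf c\nu^2\ell^{1/4}.$$
Hence $\mathbb P(\alpha_*<1)\le3/400$ for a sufficiently large $J=J(\lambda)$, which we now fix. The finitely many variables $\zeta_i-\zeta_j$, $i\neq j$, and $S_j(0)$ have bounded densities. So $\mathbb P(\alpha_*<u)\le\mathsf Cu$, with $\mathsf C$ depending only on $\lambda$. This verifies (R) and completes the proof. ∎
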